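\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{mathptmx}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\asym}{=_{\downarrow}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\tu}[1]{\mathbf{#1}}

\title{A Finitary Asymmetric Unification Algorithm for Homomorphic Encryption over Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymmetric Unification for Homomorphic Encryption}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric unification solves equations while keeping their right-hand sides irreducible. Its standard algorithm, variant unification, does not apply to encryption that is homomorphic over an Abelian group. We give an algorithm for such theories, using the decomposition modulo $AC$ that orients a homomorphism as $h(x)+h(y)\to h(x+y)$. It computes a finite complete set of asymmetric unifiers, with instances taken modulo the whole theory. It allows several group operators, keys that are arbitrary terms, randomized or invertible encryption, convergent non-recursive decryption rules, and free function symbols. For Abelian groups with one homomorphism ($AGh$), and for xor with one homomorphism, the decision problem under this decomposition is NP-complete. Finally, we show that the orientation is necessary: if a decomposition of $AGh$ has at least one rule, has $AC$ among its axioms and leaves $h(x)+h(y)$ irreducible, then its asymmetric unification problem is undecidable and not finitary.
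\end{abstract}

\section{Introduction}

We study asymmetric unification in theories of homomorphic encryption. In this form of unification~\cite{Erbatur13} a theory is split into rewrite rules $R$ and axioms $\Delta$, and a solution of $s\asym t$ must unify $s$ with $t$ without making $t$ reducible. Protocol analyzers use such constraints to prune their search. Since they branch on the unifiers, they need a finite complete set of them, and a decision procedure alone does not suffice.

Theories with the finite variant property~\cite{CD05} have a generic algorithm, provided that $\Delta$ has a finitary one. This leaves out the theory $AGh$ of an Abelian group with a homomorphism, and with it the algebraic laws of RSA and Paillier encryption. Lynch, Marshall, Meadows, Narendran and Ravishankar~\cite{LMMNR} treated the special case $ACUNh$, in which the group operation is xor. For $\Delta=ACh$ they showed that asymmetric unification is decidable but not finitary. They asked whether the problem is decidable for $AGh$, and raised the possibility that it is undecidable both for $\Delta=ACh$ and for $\Delta=AC$.

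In this paper we show that $AGh$ has a \emph{finitary} asymmetric unification algorithm with $\Delta=AC$, where instances are taken modulo the whole theory (see Remark~\ref{rem:order}). The decomposition we use collects homomorphisms by the rule $h(x)+h(y)\to h(x+y)$. Its xor version is listed in~\cite{LMMNR}, under the name $R_1'$, but is not studied there. The algorithm extends to encryption itself, that is, to identities such as
\[
e(x;k)+e(y;k)\approx e(x+y;k),\qquad e(m,r;k)*e(m',r';k)\approx e(m+m',r\circ r';k),
\]
in which the key is an arbitrary term and may be one of the unknowns. It also allows encryptions with a homomorphic inverse, as in blind signatures, convergent non-recursive decryption rules, and free symbols (Theorem~\ref{thm:main}).

There are two ideas. First, once homomorphisms are collected, the irreducibility of a sum depends only on the top layer of its summands. Second, the coefficients of a solution can be written on trees of key sequences, on which the equations become linear conditions between neighboring nodes. Irreducibility then contributes nonlinear conditions at the roots only, and the rest of a solution can be assembled from finitely many pieces of bounded height.

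We then show that the decision problem for the collecting decompositions of $AGh$ and $ACUNh$ is NP-complete (Theorem~\ref{thm:np}). We also prove a converse (Theorem~\ref{thm:converse}). Among the decompositions of $AGh$ with $R\neq\emptyset$ and $AC\subseteq\Delta$, only those that reduce $h(x)+h(y)$ can be decidable or finitary, and none with $ACh\subseteq\Delta$ does so.

Ordinary unification in Abelian groups with a fixed set of unary homomorphisms reduces to linear algebra over a ring~\cite{Nutt,Baader93}, and our use of coefficient vectors comes from that approach. Liu and Lynch~\cite{LL14} give an algorithm for $AGh$ with free symbols, and Kapur, Narendran and Wang~\cite{KNW05} give one for a theory of blinded signatures. None of these handles irreducibility. Variable keys have been treated when encryption distributes over a \emph{free} operator, both symmetrically~\cite{ALLNR} and asymmetrically~\cite{MMN15}. Over an Abelian group, earlier work decides ground intruder deduction~\cite{LLT07} or replaces the theory by approximations with the finite variant property~\cite{Yang14}. To our knowledge, our finitary algorithm for variable keys over Abelian groups is new even for ordinary unification. That the orientation of rules can affect the complexity of asymmetric unification was observed in~\cite{RGN}.

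\subsection{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:theories} defines the theories and describes their normal forms. Section~\ref{sec:alg} develops the algorithm, and Section~\ref{sec:np} determines the complexity for one homomorphism. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:concl} concludes. The convergence proof is in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Our terminology follows~\cite{BS01}. Boldface letters denote tuples.

\begin{definition}
A \emph{decomposition} of a theory $E$ is a pair $(R,\Delta)$ of rules and identities that together axiomatize $E$, such that $\to_{R/\Delta}$ terminates and any two $E$-equal irreducible terms are $\Delta$-equal.
\end{definition}

Irreducibility always refers to $\to_{R/\Delta}$. The decompositions of~\cite{Erbatur13,LMMNR} are coherent, so for them it agrees with irreducibility by $\to_{R,\Delta}$. Our systems become coherent when the usual $AC$-extension rules are added. Subterms and generalizations of irreducible terms are irreducible. By termination, variables are irreducible.

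\begin{definition}
A \emph{problem} $S$ is a finite set of asymmetric equations $s\asym t$ with $t$ irreducible, equations $s=t$, and disequations $s\neq t$. A substitution $\theta$ is a \emph{solution} if it makes the sides of both kinds of equations $E$-equal, does not make the sides of any disequation $E$-equal, and leaves $\theta(t)$ irreducible for each $s\asym t$. A set $\Omega$ of solutions is \emph{complete} if for each solution $\theta$ there are $\sigma\in\Omega$ and $\rho$ with $\rho(\sigma(x))=_E\theta(x)$ for all $x\in Var(S)$.
\end{definition}

An equation $s=t$ can be expressed by $s\asym z$ and $t\asym z$ with $z$ fresh. Our lower bounds use no disequations.

\begin{remark}\label{rem:order}
The definition of completeness in~\cite{LMMNR} is written with instances modulo the axioms alone. Their proof that $ACUNh$ is not finitary works for either order. For the decompositions used here the finer order is too strict even when the asymmetry is vacuous. The problem $x+y\asym z$ has the solutions $\{x\mapsto h^n(a),\,y\mapsto h^n(b),\,z\mapsto h^n(a+b)\}$. A solution having one of these as an $AC$-instance sends $z$ to a term with two leaves, hence to some $h^n(s+t)$, and so it covers only one $n$.
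\end{remark}

We use two standard facts about a finite linear system with integer coefficients.
\begin{description}
\item[(F1)] Its integer solutions, if any, are given by one solution and a basis of the homogeneous solutions. These are computable and of polynomial bit size. Intersections, projections and equality of subgroups of $\Z^n$ are computable~\cite{Schrijver}.
\item[(F2)] Every solution over $\N$ is the sum of a minimal solution and of minimal nonzero solutions of the homogeneous system. These minimal solutions are finite in number, computable, and of polynomial bit size~\cite{Pottier}.
\end{description}

\section{Homomorphic Theories and Their Collecting Decomposition}\label{sec:theories}

We work with unsorted terms over a signature that has three parts.
\begin{itemize}
\item \emph{Groups.} For each $i$ in a finite index set $I$ there are symbols $+_i$ and $0_i$ and a ring $K_i\in\{\Z,\Z_2\}$. If $K_i=\Z$ there is also a unary symbol $-_i$.
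\item \emph{Homomorphisms.} There are finitely many symbols $e(x_1,\dots,x_p;\tu k)$, with $p\ge1$ \emph{messages} and a possibly empty tuple of \emph{keys}. Each has \emph{sources} $i_1,\dots,i_p\in I$ and a \emph{target} $j\in I$, with $K_{i_1}=\dots=K_{i_p}=K_j$. Some symbols with $p=1$ may be arranged in disjoint \emph{inverse pairs} $\{e,\bar e\}$. The two members of a pair are distinct, have the same number of keys, and have source and target exchanged.
\item \emph{Other symbols.} These are divided into \emph{free symbols}, which include the free constants, and \emph{destructors}.
\end{itemize}
The theory $E_0$ states that $+_i$ is an Abelian group operation if $K_i=\Z$ and an xor operation if $K_i=\Z_2$. It also contains $e(\tu x+\tu y;\tu k)\approx e(\tu x;\tu k)+_je(\tu y;\tu k)$ for each homomorphism, and $e(\bar e(x;\tu k);\tu k)\approx x$ for each member $e$ of an inverse pair. Operations on a tuple of messages act componentwise, in group $i_r$ at position $r$.

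Let $AC$ state that every $+_i$ is associative and commutative. The system $R_0$ consists of the following rules, where the rules containing a minus sign are omitted over $\Z_2$:
\begin{gather*}
x+_i0_i\to x,\qquad x+_i(-_ix)\to0_i,\qquad x+_ix\to0_i\ \ (\text{only if }K_i=\Z_2),\\
-_i0_i\to0_i,\qquad -_i(-_ix)\to x,\qquad -_i(x+_iy)\to(-_ix)+_i(-_iy),\\
e(\tu x;\tu k)+_je(\tu y;\tu k)\to e(\tu x+\tu y;\tu k),\qquad -_je(\tu x;\tu k)\to e(-\tu x;\tu k),\qquad e(\tu 0;\tu k)\to0_j,\\
e(\bar e(x;\tu k);\tu k)\to x,\qquad e(\bar e(x;\tu k)+_{i_1}y;\tu k)\to x+_je(y;\tu k).
\end{gather*}
Appendix~\ref{app} shows that $(R_0,AC)$ is a decomposition of $E_0$.

\begin{definition}\label{def:theory}
Let $D$ be a finite, possibly empty, set of rules $d(l_1,\dots,l_n)\to l_0$, where $d$ is a destructor and $l_0,\dots,l_n$ contain no destructors. Suppose that $(R_0\cup D,AC)$ is a decomposition of $E=E_0\cup D$. Then $E$ is a \emph{homomorphic theory}, and $(R_0\cup D,AC)$ is its \emph{collecting decomposition}.
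\end{definition}

\begin{example}\label{ex:theories}
One group and one homomorphism $h(x)$ without keys give $AGh$ or $ACUNh$. One group $*$ and an inverse pair with one key give the laws of RSA used in blind signatures, including $\bar e(m*e(r;k);k)*r^{-1}\approx\bar e(m;k)$. For Paillier encryption take groups $+$, $\circ$ and $*$ for plaintexts, randomizers and ciphertexts, a homomorphism $e(m,r;k)$, a free symbol $pk$, and the rules
\[
dec(e(m,r;pk(y)),y)\to m,\qquad dec(0_*,y)\to0_+ .
\]
Pairing with projections, and ordinary encryption with $sdec(senc(x,y),y)\to x$, can be added to each of these theories. Appendix~\ref{app} covers these rules too.
\end{example}

Fix a homomorphic theory with its collecting decomposition, and identify $AC$-equal terms. A \emph{$j$-block} is an irreducible term $e(\tu t;\tu k)$ where $e$ has target $j$. Its \emph{head} is $(e,\tu k)$. A \emph{$j$-atom} is an irreducible term that is not a $j$-block and whose root is not $+_j$, $-_j$ or $0_j$. Thus an irreducible term fails to be a $j$-atom for at most one $j$. Two integers are \emph{compatible} if their product is nonnegative. Two elements of $\Z_2$ are compatible if their product is zero.

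\begin{lemma}\label{lem:local}
For each $j$, every irreducible term is in exactly one way the $+_j$-sum of a $K_j$-linear combination of $j$-atoms and of $j$-blocks with distinct heads. Every such sum is irreducible. We call it the \emph{$j$-expansion} of the term, and call the heads of its blocks \emph{heads of the term}. For irreducible arguments:
\begin{enumerate}
\item $s+_jt$ is irreducible iff $s,t\ne0_j$, their $j$-expansions share no head, and every $j$-atom has compatible coefficients in the two expansions;
\item $-_jt$ is irreducible iff $t$ is a $j$-atom;
\item $e(\tu t;\tu k)$ is irreducible iff $\tu t\neq\tu 0$ and, in case $e$ has an inverse, $(\bar e,\tu k)$ is not a head of $t_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here the empty sum is $0_j$, and a negative coefficient stands for copies of a negated atom. Items 2 and 3 are read off the rules with roots $-_j$ and $e$. By item 2, an irreducible summand is $0_j$, an atom, a negated atom or a block. The rules with root $+_j$ apply to a sum of two or more such summands exactly when it contains $0_j$, two atoms that cancel, or two blocks with the same head. This gives the remaining claims.\qed
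\end{proof}

\begin{example}
The problem $h(x)+b\asym x+y$ is used in~\cite{LMMNR} to show that $ACUNh$ is not finitary for $\Delta=ACh$. Under the collecting decomposition of $AGh$ or $ACUNh$ it has one solution. Since $x\ne0$, the term $y=h(x)-x+b$ has a block, so $x$ has none. Compatibility of $x$ with $b-x$ then gives $x=b$ and $y=h(b)$.
\end{example}

Let $A$ be the set of irreducible terms. With the operations ``apply the symbol and normalize'' it is the free $E$-algebra, and substitutions act on it as endomorphisms. Let $A_j$ be the $K_j$-module $(A,+_j)$. The \emph{$j$-monomials} are defined inductively. They are the $j$-atoms, and the $j$-blocks that have an $i_r$-monomial in one message position $r$ and zeros in the others.

\begin{lemma}\label{lem:basis}
The $j$-monomials form a basis of $A_j$. The heads in the $j$-expansion of $t$ are the heads of the $j$-blocks among the $j$-monomials occurring in $t$. If $t$ is not a $j$-atom, then the keys and the innermost atom of each of these monomials are proper subterms of $t$.
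\end{lemma}
\begin{proof}
Two expansions are added by adding the coefficients of each atom and the messages under each head. So $A_j$ is the direct sum of the free module on the $j$-atoms and of one summand for each head $(e,\tu k)$ with target $j$. If $e$ has no inverse, this summand is a copy of $A_{i_1}\times\dots\times A_{i_p}$. Otherwise it is a copy of the submodule of $A_{i_1}$ of terms without the head $(\bar e,\tu k)$. Spanning, independence and the other two claims now follow together by induction on the depth of terms.\qed
\end{proof}

The next lemma implies that irreducibility at a destructor is inherited by generalizations modulo $E$.

\begin{lemma}\label{lem:destr}
Let $d$ be a destructor and $\tu t$ a tuple from $A$. Then $d(\tu t)$ is reducible iff $\tu t=_E\tau(\tu l)$ for some rule $d(\tu l)\to l_0$ in $D$ and some substitution $\tau$.
\end{lemma}
\begin{proof}
Only the ``if'' part needs proof. We may take $\tau$ with irreducible values. Suppose that $t=d(\tu t)$ is irreducible. If all destructor-rooted subterms of a term are irreducible, then an $R_0$-step takes place outside them and creates no new ones. Hence the $R_0$-normal form of such a term lies in $A$. It follows that $R_0$ alone rewrites $\tau(\tu l)$ to $\tu t$ and $\tau(l_0)$ to $t$.

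Throughout these derivations, replace each outermost destructor-rooted subterm that equals $t$ by a fresh variable $z$. They remain derivations, because $R_0$ mentions no destructor. The terms in $\tu t$ are smaller than $t$ and do not change. Since $\tu l$ and $l_0$ contain no destructors, we obtain $\tau'$ with $\tau'(\tu l)=_E\tu t$ and $\tau'(l_0)=_Ez$. So the distinct irreducible terms $t$ and $z$ are $E$-equal, a contradiction.\qed
\end{proof}

\section{Computing a Finite Complete Set of Unifiers}\label{sec:alg}

We first flatten the problem and guess a finite amount of information about a solution. Identifying variables, ordering them and giving them indices are steps taken from the combination methods of~\cite{BaaderSchulz,Erbatur14}. The combination theorems themselves do not apply, since keys and messages lie in the same theory.

\subsection{Flat systems and shapes}

\begin{definition}
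A \emph{flat system} $\Gamma$ over a finite set $X$ of variables is a finite set of \emph{definitions} $x=f(x_1,\dots,x_n)$ with $x,x_1,\dots,x_n\in X$, some of which are \emph{marked}. A definition is \emph{atomic} if $f$ is free or a destructor, and all atomic definitions must be marked. A \emph{solution} of $\Gamma$ is an injective map $\theta:X\to A$ that satisfies all definitions in $A$ and makes the term $f(\theta(x_1),\dots,\theta(x_n))$ irreducible for each marked definition.
\end{definition}

A variable may have several definitions, and definitions may be cyclic.

\begin{lemma}\label{lem:flat}
From a problem $S$ one can compute finitely many flat systems, each with a map from $Var(S)$ to its variables, whose solutions induce exactly the solutions of $S$ with irreducible values.
\end{lemma}
\begin{proof}
Name each occurrence of a non-variable subterm by a new variable with a definition. Mark the definitions that come from right-hand sides of asymmetric equations. For each unmarked definition $x=d(\tu x)$ with a destructor $d$, branch as follows. Either mark it, or choose a renamed rule $d(\tu l)\to l_0$ and replace the definition by the equations $\tu x=\tu l$ and $x=l_0$, flattened in the same way. The branches cover the cases in which the instance of $d(\tu x)$ is irreducible or reducible, and they introduce no destructors. Next mark all definitions with a free symbol, which imposes no restriction.

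The equations and disequations now relate variables. Branch over all partitions of the variables that merge the sides of every equation and of no disequation, and identify the variables in each class. A given solution is injective in the branch that merges exactly the variables with equal values.\qed
\end{proof}

Normalizing a solution of $S$ gives a solution, since the variables in right-hand sides of asymmetric equations already have irreducible values. So it suffices to treat one flat system $\Gamma$. Let $H$ be the set of pairs $(e,\tu k)$ such that $\Gamma$ has a definition with right-hand side $e(\dots;\tu k)$ or $\bar e(\dots;\tu k)$. We call these pairs heads as well.

\begin{definition}
A \emph{shape} consists of a linear order $<$ on $X$, a map $\ind:X\to I\cup\{\bot\}$, and sets $T(x)\subseteq H$ for $x\in X$. We require that each $x$ has at most one atomic definition $x=f(x_1,\dots,x_n)$, and that if it has one then $\ind(x)=\bot$ and $x_1,\dots,x_n<x$.
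\end{definition}

A solution $\theta$ has a shape. Order the variables by the size of their values, breaking ties arbitrarily. Let $\ind(x)$ be the index $j$ for which $\theta(x)$ is not a $j$-atom, or $\bot$ if there is none. Let $T(x)$ consist of those $(e,\tu k)\in H$ for which $(e,\theta(\tu k))$ is a head of $\theta(x)$. The requirement holds because $\theta$ is injective and atomic definitions are marked.

\subsection{Solutions as labeled trees}

A \emph{letter} is a triple $\lambda=(e,\tu k,r)$, where $(e,\tu k)\in H$ and $r$ is a message position of $e$. It has head $(e,\tu k)$, source $i_r$, and the same target as $e$. The letters $(e,\tu k,1)$ and $(\bar e,\tu k,1)$ are inverse to each other. Let $W_i$ be the set of words $\lambda_n\cdots\lambda_1$ in which $\lambda_1$ has source $i$, the source of each further letter is the target of the letter on its right, and no two adjacent letters are inverse. The target of a word is that of its leftmost letter, and the empty word $\epsilon\in W_i$ has target $i$. We view $W_i$ as a tree with root $\epsilon$, in which the children of $w$ are the words $\lambda w\in W_i$. If $w\in W_i$ has target $j$ and $u\in W_j$, then $u\cdot w\in W_i$ is obtained from $uw$ by canceling adjacent inverse letters.

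Given $\tau:X\to A$, the letter $\lambda=(e,\tu k,r)$ defines the linear map
\[
\lambda^\tau(t)=e(0,\dots,t,\dots,0;\tau(\tu k)),
\]
with $t$ in position $r$ and the value computed in $A$. A word $w$ defines the composite map $w^\tau$, and $(u\cdot w)^\tau=u^\tau\circ w^\tau$. A \emph{$\tau$-base of index $i$} is an $i$-monomial that is an $i$-atom or has its head outside $\tau(H)$. Bases of different indices are counted as different, even when they are the same term.

\begin{lemma}\label{lem:factor}
Let $\tau$ be injective. As $\beta$ ranges over the $\tau$-bases of all indices $i$, and $w$ over the words in $W_i$ with target $j$, the term $w^\tau(\beta)$ runs through each $j$-monomial exactly once. For $w\ne\epsilon$ its head is the $\tau$-image of the head of the leftmost letter of $w$.
\end{lemma}
\begin{proof}
Strip outer blocks from a monomial as long as their heads lie in $\tau(H)$. By injectivity each of them determines one letter. By Lemma~\ref{lem:local}(3) adjacent letters are not inverse. Conversely, the same item shows that no reduction occurs in forming $w^\tau(\beta)$. For the innermost letter we use that $H$ is closed under inverses.\qed
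\end{proof}

A \emph{labeling} of $W_i$ is a finitely supported map $v:W_i\to K_i^X$. We write $v_x(w)$ for the $x$-coordinate of $v(w)$. For $t\in A$ and $j\in I$ put
\[
v^\tau_{x,j}(t)=\sum_{w\in W_i\text{ with target }j}v_x(w)\,w^\tau(t)\ \in A_j .
\]
This is linear in $v$ and in $t\in A_i$. If $w\in W_i$ has target $i'$ and $g$ is a labeling of $W_{i'}$, let $g\cdot w$ be the labeling of $W_i$ whose value at $w'$ is the sum of the $g(u)$ with $u\cdot w=w'$. Then
\begin{equation}\label{eq:shift}
(g\cdot w)^\tau_{x,j}(t)=g^\tau_{x,j}(w^\tau(t)).
\end{equation}

Fix a shape, and let $*$ be a new element that is smaller than all variables. A \emph{slot} is either a pair $(y,i)\in X\times I$ with $\ind(y)\ne i$, which we call \emph{named}, or a pair $(*,i)$. A named slot stands for the value of $y$ regarded as an $i$-atom, and $(*,i)$ stands for all other bases of index $i$. For a slot $b=(y,i)$ of either kind, let $\mu_b(w)$ be the largest among $y$ and the key variables in $w$.

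\begin{definition}
A labeling $v$ of $W_i$ is \emph{valid} for the slot $b=(y,i)$ if the following hold for every $w\in W_i$, where $j$ is the target of $w$.
\begin{description}
\item[(V1)] The vector $v(w)$ satisfies every definition with symbol $+_j$, $-_j$ or $0_j$, read as a linear equation over $K_i$.
\item[(V2)] Let $x=e(x_1,\dots,x_p;\tu k)$ be a definition and let $\lambda_r=(e,\tu k,r)$. Then $v_x(\lambda_r\cdot w)=v_{x_r}(w)$ whenever $\lambda_r$ has source $j$. If $e$ has target $j$ and no inverse, then $v_x(w)=0$ unless $w$ has one of the $\lambda_r$ as its leftmost letter.
\item[(V3)] If $w\neq\epsilon$ and the head of its leftmost letter is not in $T(x)$, then $v_x(w)=0$.
\item[(V4)] If $x\le\mu_b(w)$ or $\ind(x)\ne j$, then $v_x(w)=0$. There is one exception: if $b$ is named, then $v_y(\epsilon)=1$.
\end{description}
A vector $c\in K_i^X$ is \emph{compatible} if $c_{x'}$ and $c_{x''}$ are compatible for every marked definition $x=x'+_ix''$. A labeling $v$ is compatible if its root label $v(\epsilon)$ is.
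\end{definition}

Let $\theta$ be a solution with the given shape. For a $\theta$-base $\beta$ of index $i$ and a word $w\in W_i$ with target $j$, let $(v_\beta)_x(w)$ be the coefficient of $w^\theta(\beta)$ in $\theta(x)\in A_j$. By Lemmas~\ref{lem:basis} and~\ref{lem:factor} only finitely many $v_\beta$ are nonzero, and
\begin{equation}\label{eq:theta}
\theta(x)=\sum_\beta(v_\beta)^\theta_{x,j}(\beta)\qquad\text{in }A_j,\text{ for all }x\text{ and }j.
\end{equation}
The slot of $\beta$ is $(y,i)$ if $\beta=\theta(y)$ with $\ind(y)\ne i$, and is $(*,i)$ otherwise. Each named slot is the slot of exactly one base.

\begin{lemma}\label{lem:valid}
The labeling $v_\beta$ is compatible and is valid for the slot of $\beta$.
\end{lemma}
\begin{proof}
Comparing coefficients in the definitions gives (V1) and (V2), and the choice of $T$ gives (V3). For (V4), suppose that $w^\theta(\beta)$ occurs in $\theta(x)\in A_j$. If $\ind(x)\neq j$, then $\theta(x)$ is a $j$-atom. So $w=\epsilon$, $\beta=\theta(x)$ and the coefficient is $1$, which is the exception. If $\ind(x)=j$, then by Lemma~\ref{lem:basis} the values of the keys in $w$ are proper subterms of $\theta(x)$. So is $\beta$ if its slot $b$ is named, because $\beta$ is then an atom. Hence $\mu_b(w)<x$.

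Consider a marked definition $x=x'+_ix''$ and apply Lemma~\ref{lem:local}(1). If $\beta$ is an $i$-atom, its coefficients in $\theta(x')$ and $\theta(x'')$ are compatible. If $\beta$ is a block, one of the two coefficients is zero, since the two expansions share no head.\qed
\end{proof}

\subsection{Finitely many labelings suffice}

Neither the number of bases in a solution nor the height of their labelings is bounded. The next lemma deals with both.

\begin{lemma}\label{lem:gen}
Given a shape, one can compute finite sets $P_b$ for the named slots $b$, and finite sets $G_i$ for $i\in I$, with the following properties.
\begin{enumerate}
\item The members of $P_b$ are compatible labelings valid for $b$. The members of $G_i$ are compatible labelings valid for $(*,i)$.
\item Every compatible labeling valid for $(*,i)$ is a $K_i$-linear combination of labelings $g\cdot w$, where $g\in G_j$ for some $j$, and $w\in W_i$ has target $j$.
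\item Every compatible labeling valid for a named slot $b=(y,i)$ is the sum of a member of $P_b$ and such a combination.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Locality.} Define the \emph{type} of a node $w\ne\epsilon$, for a slot $b$, to be the pair consisting of its leftmost letter and $\mu_b(w)$. There are finitely many types, and the type of a node determines the letters and types of its children. The first half of (V2) relates the labels of $w$ and $\lambda_r\cdot w$, which is a child or the parent of $w$. The resulting equations on an edge from $w$ to $\lambda w$ define a module $L_\lambda$ of pairs of labels that depends only on $\lambda$. All other conditions concern a single node. At a node of type $q$ they define a module $N_q$ of labels that depends only on $q$.

Put $S^0_q=\{0\}$, and let $S^{n+1}_q$ be the set of $c\in N_q$ such that, for every child with letter $\lambda$ and type $q'$, some $c'\in S^n_{q'}$ has $(c,c')\in L_\lambda$. The subtrees at different children can be labeled independently. By induction, $S^n_q$ is therefore the set of labels at a node of type $q$ that extend to its subtree so as to satisfy all conditions there and to vanish at distance $n$ or more from the node. Thus $S^n_q\subseteq S^{n+1}_q$. Ascending chains of submodules of $\Z^X$ or $\Z_2^X$ are eventually constant. So by (F1) we can compute $N\ge1$ with $S^N_q=S^{N+1}_q$ for all $q$. The recurrence then gives $S^n_q=S^N_q$ for all $n\geq N$.

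\emph{The sets $P_b$ and $G_i$.} Let $C_b$ be the set of root labels of the labelings valid for a slot $b$. It consists of those $c$ that satisfy the conditions at the root and, for each child with letter $\lambda$ and type $q'$, have some $c'\in S^N_{q'}$ with $(c,c')\in L_\lambda$. So every $c\in C_b$ has a computable \emph{lift}: a valid labeling with root label $c$ that is supported on words of length at most $N$. In particular $C_b$ is a projection of the solution set of a finite linear system.

Write $c'\sqsubseteq c$ if each $c'_x$ lies between $0$ and $c_x$, both included. Over $\Z_2$ this means $c'_x\in\{0,c_x\}$, and over $\Z$ it is the order underlying Graver bases~\cite{Graver}. If $c$ is compatible and $c'\sqsubseteq c$, then $c'$ and $c-c'$ are compatible. By (F2), applied in each orthant with auxiliary integer unknowns written as differences, the sets $C_b$ and $C_{(*,i)}\setminus\{0\}$ have finitely many minimal elements, and we can compute them.

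For a named slot $b$, let $P_b$ contain a lift of each compatible minimal element of $C_b$. Let $M_i$ be the module of labelings that are valid for $(*,i)$, have root label $0$, and are supported on words of length at most $N$. Let $G_i$ consist of a basis of $M_i$ and a lift of each compatible minimal element of $C_{(*,i)}\setminus\{0\}$. Item 1 is clear.

\emph{Clearing the root.} Let $v$ be compatible and valid for a named slot $b=(y,i)$. Choose $\pi\in P_b$ with $\pi(\epsilon)\sqsubseteq v(\epsilon)$. Then $v-\pi$ is compatible. It is valid for $(*,i)$, because the exceptional entries cancel and $\mu_{(*,i)}\le\mu_b$. So item 3 follows from item 2.

Now let $v$ be compatible and valid for $(*,i)$. While $v(\epsilon)\ne0$, subtract some $g\in G_i$ with $0\ne g(\epsilon)\sqsubseteq v(\epsilon)$. This preserves validity and compatibility, and it terminates. We may thus assume $v(\epsilon)=0$.

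\emph{Lowering the height.} Let $n$ be the greatest length of a word in the support of $v$. If $v=0$ or $n\le N$, then $v\in M_i$ and we are done. Otherwise choose a word of length $n$ in the support, and let $w\ne\epsilon$ be its ancestor at distance $N$. Let $q$ be the type of $w$ and $j$ its target. We have $v(w)\in S^{N+1}_q=S^N_q$. So we can relabel the subtree at $w$, keeping $v(w)$, in such a way that it vanishes at distance $N$ or more from $w$. The resulting labeling $v'$ is valid for $(*,i)$ and has root label $0$. Its support has fewer words of length $n$, and no longer ones.

Define a labeling $\delta$ of $W_j$ by $\delta(u)=v(uw)-v'(uw)$ if the concatenation $uw$ lies in $W_i$, and $\delta(u)=0$ otherwise. Then $v=v'+\delta\cdot w$. We claim that $\delta\in M_j$. Its root label is $0$, and it is supported on words of length at most $N$. If $u\ne\epsilon$ and $uw\in W_i$, then $u$ has the same leftmost letter as $uw$ and no additional keys. So the conditions at the node $uw$ imply those at $u$, and the edges above the two nodes carry the same condition. The remaining words $u\neq\epsilon$, if any, form the subtree at one child of the root, namely the inverse of the leftmost letter of $w$. There, as at the root, $\delta$ is zero. This proves the claim.

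Hence $\delta\cdot w$ is a linear combination of labelings $g\cdot w$ with $g\in G_j$. Item 2 follows by induction on $n$ and on the number of words of length $n$ in the support.\qed
\end{proof}

\subsection{The algorithm}

Choose a shape, and choose $\pi_b\in P_b$ for each named slot $b$. Take distinct fresh variables $z_x$ for $x\in X$ and $z_g$ for $g$ in the disjoint union $G$ of the sets $G_i$. The \emph{candidate} $\sigma:X\to A$ for these choices is defined by recursion along $<$. If $x$ has an atomic definition $x=f(\tu x)$, then $\sigma(x)$ is the normal form of $f(\sigma(\tu x))$. For any other $x$ with $\ind(x)=\bot$, put $\sigma(x)=z_x$. If $\ind(x)=j$, put
\begin{equation}\label{eq:sigma}
\sigma(x)=\sum_{b=(y,i)\text{ named}}(\pi_b)^\sigma_{x,j}(\sigma(y))\;+\;\sum_{g\in G}g^\sigma_{x,j}(z_g)\qquad\text{in }A_j.
\end{equation}
By (V4), the summands with a nonzero coefficient involve $\sigma$ only at variables smaller than $x$. So $\sigma$ is well defined.

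\begin{algorithm}
\caption{Asymmetric unification in a homomorphic theory}\label{alg}
\begin{algorithmic}
\REQUIRE A problem $S$.
\FOR{each flat system $\Gamma$ of Lemma~\ref{lem:flat} and each shape for $\Gamma$}
\STATE Compute the sets $P_b$ and $G_i$ of Lemma~\ref{lem:gen}.
\FOR{each choice of one $\pi_b\in P_b$ for every named slot $b$}
\STATE Build the candidate $\sigma$.
\IF{$\sigma$ is a solution of $\Gamma$}
\STATE Output the substitution that $\sigma$ induces on $Var(S)$.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $E$ be a homomorphic theory with its collecting decomposition. For every problem $S$, which may contain free function symbols and disequations, Algorithm~\ref{alg} terminates and outputs a finite set of solutions that is complete modulo $E$.
\end{theorem}
\begin{proof}
All loops are finite, and the test is decided by normalization. By Lemma~\ref{lem:flat} every output is a solution. For completeness, let $\theta$ be a solution of a flat system $\Gamma$, and use the shape of $\theta$. We find a candidate $\sigma$ that solves $\Gamma$ and has $\theta$ as an instance.

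\emph{Step 1: $\theta$ is an instance of a candidate.} By Lemmas~\ref{lem:valid} and~\ref{lem:gen}, each nonzero $v_\beta$ can be written as
\[
v_\beta=\pi_b+\sum_{g,w}c_{\beta,g,w}\,(g\cdot w),
\]
where the summand $\pi_b\in P_b$ is present only if the slot $b$ of $\beta$ is named. This chooses one $\pi_b$ for each named slot. Let $\sigma$ be the corresponding candidate. Define $\rho$ by $\rho(z_x)=\theta(x)$ and, for $g\in G_j$, by
\[
\rho(z_g)=\sum_{\beta,w}c_{\beta,g,w}\,w^\theta(\beta)\qquad\text{in }A_j .
\]
We show by induction along $<$ that $\rho(\sigma(x))=\theta(x)$ in $A$. This is immediate if $\ind(x)=\bot$. If $\ind(x)=j$, apply $\rho$ to~\eqref{eq:sigma}. The induction hypothesis gives
\[
\rho(\sigma(x))=\sum_{b=(y,i)\text{ named}}(\pi_b)^\theta_{x,j}(\theta(y))+\sum_{g\in G}g^\theta_{x,j}(\rho(z_g)).
\]
By~\eqref{eq:shift} the right-hand side is $\sum_\beta(v_\beta)^\theta_{x,j}(\beta)$, which is $\theta(x)$ by~\eqref{eq:theta}.

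It follows that $\sigma$ is injective, and that $\sigma(x)\ne0_j$ whenever $\theta(x)\ne0_j$. Moreover, for an atomic definition $x=f(\tu x)$ the term $f(\sigma(\tu x))$ is irreducible. Otherwise $f$ is a destructor and $\sigma(\tu x)$ is an instance of the arguments of one of its rules. Then so is $\theta(\tu x)$, modulo $E$, and Lemma~\ref{lem:destr} makes $f(\theta(\tu x))$ reducible. Thus $\sigma$ satisfies the atomic definitions and their marks.

\emph{Step 2: the bases of $\sigma$ are distinct atoms.} We show by induction along $<$ that, for $i\ne\ind(x)$, the term $\sigma(x)$ is an $i$-atom different from every $z_g$ with $g\in G_i$. For $\ind(x)=\bot$ this follows from Step 1. Let $\ind(x)=j$. By induction and injectivity, the terms $\sigma(y)$ and $z_g$ that contribute to~\eqref{eq:sigma} are distinct $\sigma$-bases. By Lemma~\ref{lem:factor}, equation~\eqref{eq:sigma} therefore writes $\sigma(x)$ as a combination of distinct $j$-monomials. If $\sigma(x)$ is not a $j$-atom, it is an $i$-atom for all $i\neq j$ and is not a variable. If $\sigma(x)$ is a $j$-atom, it is one of those monomials, with $w=\epsilon$. It is not $\sigma(y)$ for any $y<x$, so it is some $z_g$ with $g\in G_j$. The claim holds in both cases.

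Equation~\eqref{eq:sigma} is also true for $j\neq\ind(x)$. In that case, by (V4), its only nonzero coefficient is the $1$ at the root of $\pi_{(x,j)}$. Hence for all $x$ and $j$, equation~\eqref{eq:sigma} is the expression of $\sigma(x)$ in the basis of $j$-monomials, and all bases in it are atoms.

\emph{Step 3: the other definitions hold.} Let $v$ be any of the labelings $\pi_b$ or $g$, and let $t\in A$. For a definition $x=x'+_jx''$, condition (V1) gives $v^\sigma_{x,j}(t)=v^\sigma_{x',j}(t)+_jv^\sigma_{x'',j}(t)$, and similarly for $-_j$ and $0_j$. For a definition $x=e(x_1,\dots,x_p;\tu k)$ with target $j$, condition (V2) gives
\[
v^\sigma_{x,j}(t)=\sum_{r=1}^p\lambda_r^\sigma\bigl(v^\sigma_{x_r,i_r}(t)\bigr).
\]
When $e$ has an inverse, we use here that $w\mapsto\lambda_1\cdot w$ is a bijection from the words with target $i_1$ to those with target $j$. Summing these identities as in~\eqref{eq:sigma} shows that $\sigma$ satisfies the definitions.

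\emph{Step 4: the other marks are respected.} We check the conditions of Lemma~\ref{lem:local}. Arguments that must be nonzero are nonzero by Step 1. By Step 2 and (V3), every head of $\sigma(x)$ lies in $\sigma(T(x))$. Also $\sigma$ is injective on $H$.

If $x=x'+_jx''$ is marked, then $T(x')$ and $T(x'')$ share no head with target $j$, because $\theta$ respects the mark. So the $j$-expansions of $\sigma(x')$ and $\sigma(x'')$ share no head. The two coefficients of any atom occurring in them are coordinates of the root label of a single $\pi_b$ or $g$, and are therefore compatible. If $x=-_jx'$ is marked, then $\ind(x')\ne j$, so $\sigma(x')$ is a $j$-atom by Step 2. If $x=e(x_1;\tu k)$ is marked and $e$ has an inverse, then $(\bar e,\tu k)\notin T(x_1)$, so $(\bar e,\sigma(\tu k))$ is not a head of $\sigma(x_1)$. Hence $\sigma$ solves $\Gamma$.\qed
\end{proof}

\begin{corollary}
In every homomorphic theory, ordinary unification with free function symbols is decidable and finitary, and finite complete sets of unifiers are computable.
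\end{corollary}

\section{Complexity for One Homomorphism}\label{sec:np}

With one group and one homomorphism without keys, the tree of words is a path. This yields polynomial bounds in Lemma~\ref{lem:gen}.

\begin{lemma}\label{lem:small}
For $AGh$ and $ACUNh$, the number $N$ and the bit size of each labeling in Lemma~\ref{lem:gen} can be taken polynomial in the size of $\Gamma$.
\end{lemma}
\begin{proof}
A node of type $q$ has one child, again of type $q$. So each chain $(S^n_q)_n$ is constant from its first repetition on. Over $\Z_2$ it has at most $|X|$ strict steps. Over $\Z$, clearing denominators shows that the rational spans of the $S^n_q$ satisfy the same recurrence over $\mathbb Q$. These spans are therefore constant from $n=|X|$ on. All later $S^n_q$ lie between $S^{|X|}_q$ and the group $\hat S$ of integer points in its span.

The group $S^{|X|}_q$ is a projection of the solution set of a linear system of polynomial size. By (F1) it has generators of polynomial bit size. Its index in $\hat S$ divides every nonzero minor of maximal order of the matrix of these generators, so the index is at most exponential. Each further strict step at least halves the index. Hence $N$ is polynomial. The labelings supported on words of length at most $N$ and valid for a given slot are then the solutions of a linear system of polynomial size. The bounds on bases, minimal elements and lifts follow from (F1) and (F2).\qed
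\end{proof}

\begin{theorem}\label{thm:np}
For $AGh$ and $ACUNh$ with their collecting decompositions, solvability of asymmetric unification problems with free function symbols is NP-complete.
\end{theorem}
\begin{proof}
Hardness follows from the reduction of 3-colorability in~\cite{RGN}. For each edge $\{u,u'\}$ take $a_1+a_2+a_3\asym x_u+x_{u'}+z_{uu'}$. An irreducible instance of the right-hand side that solves this equation is $AC$-equal to the left-hand side, so the three variables receive the three constants.

For membership, add the equation $0=0$, so that some variable has the definition $o=0$. Guess a flat system and a shape. Guess labelings of polynomial size, one for each named slot and at most $|X|^2$ more to serve as $G$, and check that they are valid. Define $\sigma$ as in~\eqref{eq:sigma}. The \emph{row} of $x$ is the list of the $x$-coordinates of all guessed labelings. Check that the rows are distinct and that the atomic definitions have distinct right-hand sides. Induction along $<$ then shows that $\sigma$ is injective, that the variables of index $\bot$ go to distinct atoms other than the $z_g$, and that the row of $x$ lists the coefficients of $\sigma(x)$ in the monomial basis. So the definitions and the conditions of Lemma~\ref{lem:local} can be checked on the rows in polynomial time.

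If the problem is solvable, take the candidate in the proof of Theorem~\ref{thm:main}, with labelings as in Lemma~\ref{lem:small}. For each pair of variables keep one member of $G$ on which their rows differ, if there is one, and discard the other members of $G$. The rows stay distinct. In particular, nonzero rows stay different from the zero row of $o$. The definitions hold for each labeling separately, and discarding labelings creates no heads and no incompatible coefficients. So all checks succeed.\qed
\end{proof}

\section{Homomorphisms Must Be Collected}\label{sec:converse}

In this section $(R,\Delta)$ is an arbitrary decomposition of $AGh$, over $+,-,0,h$ and free constants, such that $R\ne\emptyset$ and $\Delta$ implies $AC$. The set $R$ need not be finite. An occurrence of a variable or free constant in a term has a \emph{degree}, the number of symbols $h$ above it, and a \emph{sign}, given by the parity of the number of minus signs above it.

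\begin{lemma}\label{lem:nocancel}
In an irreducible term, two occurrences of the same variable or free constant with the same degree have the same sign.
\end{lemma}
\begin{proof}
Otherwise replace the two occurrences by a fresh variable $y$. The resulting term $t[y,y]$ is irreducible. It is $AGh$-equal to its renaming $t[y',y']$, and hence $\Delta$-equal to it. Substituting the left-hand side $l$ of a rule for $y'$ gives $t[y,y]=_\Delta t[l,l]$. So $t[y,y]$ is reducible, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:positive}
Suppose that $h(x)+h(y)$ is irreducible or that $\Delta$ implies $ACh$. Then every nonempty sum $s$ of terms $h^n(\alpha)$, where the $\alpha$ are variables or free constants, is irreducible.
\end{lemma}
\begin{proof}
Let $t$ be a smallest irreducible term that is $AGh$-equal to $s$. By Lemma~\ref{lem:nocancel}, all occurrences of variables and free constants in $t$ are positive. If $t$ contained $0$, then one of $h(0)$, $-0$ and $x+0$ would be irreducible. It would then be $\Delta$-equal to $0$ or to $x$, and $t$ could be shortened.

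Suppose that $t$ contains a minus sign, and take an outermost one. Every path from it to a leaf meets another minus sign. So its subterm has the form $-C[-t_1,\dots,-t_n]$, where the context $C$ is built from $+$, $h$ and holes. The terms $-C[-x_1,\dots,-x_n]$ and $C[x_1,\dots,x_n]$ both generalize subterms of $t$, so they are irreducible. They are $AGh$-equal, hence $\Delta$-equal, and again $t$ could be shortened.

Thus $t$ uses only $+$ and $h$, and $t=_{ACh}s$. This settles the case in which $\Delta$ implies $ACh$. In the other case, if no $h$ in $t$ stands directly above a $+$, then $t=_{AC}s$. If one does, then $h(x+y)$ is irreducible, and so is $\Delta$-equal to $h(x)+h(y)$. Either way $t=_\Delta s$.\qed
\end{proof}

In particular, $h(x)+h(y)$ is irreducible whenever $\Delta$ implies $ACh$. The proof below starts from a variant of the non-finitary example of~\cite{LMMNR}. It then encodes arithmetic by divisibility by powers of $h-1$, in the manner of Narendran~\cite{Narendran96} and Dong~\cite{Dong}.

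\begin{theorem}\label{thm:converse}
Let $(R,\Delta)$ be a decomposition of $AGh$ such that $R\neq\emptyset$, $\Delta$ implies $AC$, and $h(x)+h(y)$ is irreducible. Then asymmetric unification with one free constant is undecidable and not finitary.
\end{theorem}
\begin{proof}
Modulo $AGh$, terms form the free $\Z[h]$-module on the variables and free constants. Consider a solution of
\begin{equation}\label{eq:mon}
h(x)+a\asym x+h(y).
\end{equation}
Fix a variable or constant $\alpha$, and let $x_n$ and $y_n$ be the coefficients of $h^n(\alpha)$ in the values of $x$ and $y$. Then $x_0$ is $1$ if $\alpha=a$ and $0$ otherwise, and $x_n=x_{n+1}+y_n$. Lemma~\ref{lem:nocancel} gives $x_{n+1}y_n\ge0$. So $x_n=0$ forces $x_{n+1}=y_n=0$, and $x_n=1$ forces $\{x_{n+1},y_n\}=\{0,1\}$. Since only finitely many coefficients are nonzero, $x=(1+h+\dots+h^n)a$ and $y=h^na$ for some $n\geq0$. By Lemma~\ref{lem:positive} every $n$ gives a solution. These solutions are ground and distinct modulo $AGh$, so there is no finite complete set.

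For undecidability we reduce from Hilbert's tenth problem~\cite{Mat}. Since $2mn=(m+n)^2-m^2-n^2$, it is enough to consider systems of equations $c+\sum_r(c_rn_r+d_rn_r^2)=0$ with integer coefficients and unknowns $n_r\in\N$. For each $r$, use two copies of~\eqref{eq:mon} to obtain variables $y_r=h^{n_r}a$ and $y'_r=h^{m_r}a$ with arbitrary exponents, and add
\[
y_r-a=(h-1)p_r,\qquad y_r'-2y_r+a=(h-1)^2q_r .
\]
Differentiating at $h=1$ shows that the second equation requires $m_r=2n_r$. In that case the two equations have the unique solution $p_r=f_ra$, $q_r=f_r^2a$, where $f_r=(h^{n_r}-1)/(h-1)$. Since $f_r(1)=n_r$, the equation
\[
ca+\sum_r(c_rp_r+d_rq_r)=(h-1)z
\]
is solvable for a fresh variable $z$ exactly when $c+\sum_r(c_rn_r+d_rn_r^2)=0$.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We have given a finitary asymmetric unification algorithm for the collecting decompositions of homomorphic theories. For $AGh$ this answers the question of~\cite{LMMNR}. With $\Delta=ACh$ the problem is undecidable whatever the rules are. With $\Delta=AC$ it is undecidable if the homomorphism is distributed, and it is NP-complete and finitary for the collecting rules.

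Theorem~\ref{thm:main} does not restore the finite variant property. An instance of a computed unifier may need to be normalized before it is substituted into a right-hand side. A tool should therefore keep the original constraints together with the accumulated equations, and the algorithm accepts problems of that form.

Several questions remain. Our algorithm enumerates all shapes, and an implementation would have to guess them lazily. We have not determined the complexity for several homomorphisms or for variable keys. Finally, encryptions that commute with each other are not covered, because their key sequences do not form a tree.

\appendix
\section{Proof of Convergence}\label{app}

\begin{lemma}
$(R_0,AC)$ is a decomposition of $E_0$. It remains a decomposition when the destructor rules of Example~\ref{ex:theories} are added to the rules and to the theory.
\end{lemma}
\begin{proof}
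The rules follow from $E_0$, and together with $AC$ they include its axioms.

\emph{Termination.} Give variables and constants weight $|t|=1$. Put $|s+_it|=|s|+|t|+1$ and $|{-_it}|=2|t|$. A homomorphism with $p$ messages adds $p$ to the total weight of its arguments, and every other symbol adds $1$. The weight is strictly monotone and invariant under $AC$. Every instance of every rule decreases it. For example, collecting two blocks decreases it by $1$ plus the weight of the keys.

\emph{Uniqueness of normal forms.} Let $B$ be the set of $R_0$-irreducible terms modulo $AC$. Lemma~\ref{lem:local} applies to $B$, since its proof only inspects the rules. We make $B$ a model of $E_0$ in which every irreducible term evaluates to itself. Distinct elements of $B$ then cannot be $E_0$-equal.

Define all the operations $+_j$ together, by recursion on depth. To add two $j$-expansions, add the coefficients of each atom, and keep each block whose head occurs on one side only. For a common head add the messages componentwise, and drop the block if the result is $\tu 0$. The heads of a sum are among the heads of the summands, so by Lemma~\ref{lem:local}(3) the new blocks are irreducible. Define $-_j$ by negating coefficients and messages. Clearly $0_j$ is neutral, so an absent block behaves as a zero tuple. The other group or xor laws follow, for each atom and each head separately, by induction on depth.

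If $e$ has no inverse, let it send $(\tu t;\tu k)$ to the block $e(\tu t;\tu k)$, or to $0_j$ if $\tu t=\tu 0$. This is additive in $\tu t$ by the definition of $+_j$. Now let $e$ have source $i$, target $j$ and an inverse, and fix $\tu k$. Let $U\subseteq(B,+_i)$ be the subgroup of terms without the head $(\bar e,\tu k)$, and let $V\subseteq(B,+_j)$ be the subgroup of terms without the head $(e,\tu k)$. Forming blocks, with zero sent to zero, gives additive embeddings $u\mapsto[u]=e(u;\tu k)$ of $U$ and $v\mapsto\langle v\rangle=\bar e(v;\tu k)$ of $V$. By Lemma~\ref{lem:local},
\[
(B,+_i)=U\oplus\langle V\rangle,\qquad (B,+_j)=[U]\oplus V .
\]
Interpret $e(\cdot\,;\tu k)$ as the isomorphism $u+_i\langle v\rangle\mapsto[u]+_jv$, and $\bar e(\cdot\,;\tu k)$ as its inverse. Interpret the other symbols as term constructors. All axioms of $E_0$ hold, and by induction every irreducible term evaluates to itself.

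For Example~\ref{ex:theories}, carry out the same construction on the terms that are irreducible for the enlarged system. Let a destructor return the result of the rule that matches at the root, if there is one, and let it act as a constructor otherwise. At most one rule matches, and its result is unique. All the new identities hold in this model. The only case to check is $dec(e(m,r;pk(y)),y)\approx m$ when $m$ and $r$ are both zero, and it is covered by the rule $dec(0_*,y)\to0_+$.\qed
\end{proof}

\end{document}
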